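\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\R{\mathbb R}\def\F{\mathbb F}\def\I{\mathbb I}
\def\sW{\mathscr W}\def\sS{\mathscr S}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cK{\mathcal K}\def\cL{\mathcal L}
\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cQ{\mathcal Q}\def\cR{\mathcal R}
\def\cV{\mathcal V}\def\cX{\mathcal X}\def\cY{\mathcal Y}
\def\hC{\widehat{\mathcal C}}\def\hQ{\widehat{\mathcal Q}}\def\hK{\widehat{\mathcal K}}
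\def\bP{\mathbf P}\def\one{\mathbf 1}\def\e{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\IP}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}

\title{\bf Closed-loop solvability of stochastic LQ problems with measure-valued delays: A causal factorization approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\quad
We consider a finite-horizon stochastic linear quadratic problem with deterministic coefficients and indefinite weights. Past states and past controls enter the drift, the diffusion and the cost through time-dependent measures that satisfy $L^2$ bounds. Feedback strategies are built from measures of the same kind and must be optimal for all initial times and histories. We prove that such a strategy exists if and only if a Riccati system has a regular solution and a range condition holds. Suppose further that the control delays in the diffusion and in the control weight consist of a summable family of constant lags, commensurate or not, and a distributed part. Then uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati system, and it yields a unique optimal strategy. This extends a theorem of Meng, Wang and Zhang, which gives a sufficient condition for one lag and no delayed control in the diffusion. In an example with two incommensurate lags, the optimal feedback uses a dense set of lags. In an example with a singular continuous control delay and a uniformly convex cost, an optimal strategy in our class exists exactly when the noise intensity is below an explicit threshold.

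\section{Introduction}

\subsection{Delayed optimal control problems}

Fix $T>0$ and $h\ge0$, and put $\I=[-h,T]$. Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\F=\{\cF_t\}$, where $\cF_t=\cF_0$ for $t<0$. We stack the state $x(t)\in\R^n$ and the control $u(t)\in\R^m$ in one column $Z(t)=(x(t),u(t))$. For $t_0\in[0,T)$, $\xi\in\R^n$ and $\varphi\in L^2(-h,t_0;\R^{n+m})$, the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
&dx(t)=\big[(\cA Z)(t)+b(t)\big]dt+\big[(\cC Z)(t)+\sigma(t)\big]dW(t),\quad t\in[t_0,T],\\
&x(t_0)=\xi,\qquad Z=\varphi\ \text{ on }[-h,t_0),
\end{aligned}\right.
\end{equation}
where
$$(\cA Z)(t)=\int_{[-h,t]}A(t,ds)Z(s),\qquad(\cC Z)(t)=\int_{[-h,t]}C(t,ds)Z(s),$$
and $A(t,\cdot)$, $C(t,\cdot)$ are deterministic matrix-valued measures. The cost functional is
\begin{equation}\label{cost}
J(t_0,\xi,\varphi;u)=\E\big[\ip{Gx(T)}{x(T)}+\IP{\cQ Z}{Z}\big].
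\end{equation}
Here $\IP{\cdot}{\cdot}$ is the inner product of $L^2(\I)$, and $\cQ$ is a self-adjoint operator that is also given by measures. A typical running cost is $\sum_{i,j}\int_0^T\ip{Q_{ij}(t)Z(t-\delta_j)}{Z(t-\delta_i)}dt$. Its part before $t_0$ is a constant. Section 2 gives the precise assumptions.

\medskip
\noindent{\bf Problem (P).} Minimize \eqref{cost} over $u\in L^2_\F(t_0,T;\R^m)$, the space of square-integrable progressively measurable processes, subject to \eqref{state}.

\medskip
When $b=\sigma=0$, we speak of Problem (P$_0$), with cost $J_0$ and infimum $V_0(t_0,\xi,\varphi)$.

\subsection{Motivations}

Our starting point is the main theorem of Meng, Wang and Zhang \cite[Theorem 3.6]{MWZ}. Their linear quadratic (LQ) problem has one lag $\delta$, distributed delays, nonnegative state weights and a uniformly positive total control weight. They rewrite it as a stochastic Volterra problem, apply the theory of Hamaguchi and Wang \cite{HW}, and obtain the optimal control in the form
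\begin{equation}\label{five}
u(t)=K_1(t)x(t)+\int_{t_0}^tK_2(t,s)x(s)ds+K_3(t)x(t-\delta)+\int_{t_0}^tK_4(t,s)u(s)ds+v(t).
\end{equation}
This result and the related literature suggest three questions.

\medskip
{\bf I.} The first concerns the model.

$\bullet$ Delayed control in the diffusion is absent from \cite{MWZ}. With one lag it is treated in \cite{LXZ,ZX}, and by Lefebvre and Miller \cite{LM}, who solve the Riccati equations of a scalar model under a restriction on the horizon. As described in \cite[Remark 3.4]{MWZ}, Meng, Shi, Zhang and Zhao allow a distributed control delay in the diffusion, under further restrictions on the coefficients. Stabilization with several input lags is studied in \cite{XZ}.

$\bullet$ General delay structures are classical for deterministic LQ problems \cite{Del}. For stochastic systems, maximum principles are known for delays given by measures \cite{GM} and for mixed delays in the diffusion \cite{LS}.

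{\it{\bf(Q1)}: Does an optimal feedback exist when arbitrarily many, possibly incommensurate, lags of the state and the control occur in the drift, the diffusion and the cost?}

\medskip
{\bf II.} The second concerns necessity. Closed-loop solvability is characterized by a Riccati equation for stochastic differential equations \cite{SLY,SY} and for Volterra equations \cite{HW}. For delayed problems, necessity is left open in \cite[Remark 3.8]{MWZ}. It does not follow directly from \cite{HW}, since the histories of a delay equation produce only special free terms of the Volterra equation.

{\it{\bf(Q2)}: Is there a necessary and sufficient condition that needs no sign assumption on the weights?}

\medskip
{\bf III.} The third concerns the form of the feedback. For stable time-invariant deterministic systems, optimal feedback is tied to spectral factorization \cite{CW,St97}. Staffans \cite{St95} used this link to treat discrete delays in the impulse response. Factorization depends on the type of measure involved, as the Wiener--Pitt phenomenon \cite{WP} shows.

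{\it{\bf(Q3)}: Which lags does the optimal feedback use, and can a measure-valued feedback fail to exist for a uniformly convex cost?}

\subsection{Contributions and novelties}

We remove the drift by a causal change of variables, so that the new state is a martingale. This leads to a Riccati system of three equations, one of which is algebraic and is posed in a Banach algebra of measure kernels. All results below assume the standing condition (A1) and use the strategies of Definition \ref{def-opt}.

\begin{itemize}
\item Theorem \ref{main}(i) characterizes closed-loop solvability and describes all optimal strategies. The delays may be time-varying or singular, and no convexity is assumed. This answers (Q2) for strategies that are optimal at every initial time.

\item Theorems \ref{riccati-thm} and \ref{main}(ii) give existence and uniqueness under uniform convexity and one structural condition, (A3). That condition restricts only the control delays in the diffusion and in the control--control block of the cost. It allows any summable family of constant lags together with distributed delays. This answers (Q1) and contains the existence statement of \cite[Theorem 3.6]{MWZ}.

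\item For finitely many constant lags, Theorem \ref{structure} locates the lags of the feedback and proves exponential decay of their coefficients. Proposition \ref{dense} shows that a dense set of lags can be needed. Proposition \ref{singular} shows that (A3) cannot be omitted. These results address (Q3).
\end{itemize}

Several ingredients come from earlier work. The passage from a Lyapunov representation to necessity follows \cite{HW,SLY}, and our monotone iteration is a variant of Kleinman's \cite{Kl}. The factorization step belongs to the tradition of \cite{GKW,GK,RSW}. Its estimates adapt Newman's proof of Wiener's lemma \cite{Ne} and the decay argument of \cite{DMS}; see \cite{Ku} for related inversion theorems. We prove the versions that we need.

Section 2 introduces the kernels and the strategies. Section 3 states the main results, Section 4 treats three special cases, and Section 5 concludes. The longer proofs are in the Appendix.

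\section{Preliminary}

We write $\|\cdot\|$ for the norm of $L^2(\I)$ and for the operator norm on that space. The symbol $*$ denotes the adjoint, $\dagger$ the Moore--Penrose inverse, and $\mathbb S^n$ the symmetric matrices. Functions are extended by zero outside their domains, and bounded functions are identified with multiplication operators. Put
$$\chi=\one_{[0,T]},\qquad E_1=(I_n,0),\qquad E_2=(0,I_m),\qquad(\tau_\gamma f)(t)=f(t-\gamma).$$
For an operator $\cK$ and a matrix function $M$, we denote by $\cK[M]$ the result of applying $\cK$ to each column of $M$. Matrix sizes are understood from the context.

A \emph{kernel} is a Borel family $K(t,\cdot)$, $t\in\I$, of finite matrix-valued measures on $\I$. Kernels that agree for a.e.\ $t$ are identified. Let $|K|$ be the variation of $K$ with respect to the operator norm of matrices. Let $\sW$ be the set of operators $(\cK f)(t)=\int K(t,ds)f(s)$ such that, for some $c$,
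$$\Big\|\int|K|(\cdot,ds)f(s)\Big\|\le c\|f\|\quad\text{for all Borel }f\ge0.$$
The least such $c$ is $\|\cK\|_\sW$. These are the absolutely bounded pseudo-integral operators; see \cite{So}. We use the following elementary facts.

\smallskip
(W1) The operator $\cK$ determines the measure $K(t,ds)dt$, and both marginals of $|K|(t,ds)dt$ are absolutely continuous. Transposing and disintegrating in $s$ gives the kernel of $\cK^*$. A product has the kernel $\int K(t,dr)K'(r,ds)$, and absolutely convergent series can be summed kernel by kernel. Hence $\sW$ is a Banach algebra with $\|\cK\|\le\|\cK\|_\sW=\|\cK^*\|_\sW$.

\smallskip
(W2) Multiplying a kernel by a Borel function of $(t,s)$ of modulus at most one does not increase its norm. Restriction to $\{s<t\}$, $\{s=t\}$ and $\{s>t\}$ gives $\cK=\cK_++\cK_0+\cK_-$, where $\cK_0$ is a bounded function. We call $\cK$ \emph{causal} if $\cK_-=0$, and \emph{strictly causal}, written $\cK\in\sW_+$, if $\cK=\cK_+$. A product of causal operators is causal, and strictly so if one factor is. Causal operators preserve adaptedness.

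\smallskip
(W3) For causal $\cK$ and $\beta\ge0$, let $\cK^\beta$ have the kernel $e^{-\beta(t-s)}K(t,ds)$. Define the closed subspace
$$\sW_{++}=\{\cN\in\sW_+:\ \|\cN^\beta\|_\sW\to0\text{ as }\beta\to\infty\}.$$
It is stable under multiplication by causal operators. If $\cN\in\sW_{++}$, the Neumann series for $\cN^\beta$ shows that $I-\cN$ has an inverse in $I+\sW_+$.

\smallskip
(W4) Let $\sW^d$ be the closure in $\sW$ of the operators whose variation is dominated by convolution with a finite measure. If $\mu$ dominates $\cK$, Young's inequality gives $\|(\cK_+)^\beta\|_\sW\le\int_{(0,\infty)}e^{-\beta\theta}\mu(d\theta)$. Thus $\cK_+\in\sW_{++}$ for every $\cK\in\sW^d$.

Let $\sS$ be the Hilbert--Schmidt operators, that is, those with an $L^2$ density. The Hilbert--Schmidt norm dominates $\|\cdot\|_\sW$, and the closure $\overline\sS$ in $\sW$ is an ideal consisting of compact operators. Finally, let $\sW^\circ$ consist of the operators
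\begin{equation}\label{wiener}
\cX=\cX^a+\cX^c,\qquad\cX^a=\sum_{\gamma}X_\gamma\tau_\gamma,\quad\sum_\gamma\|X_\gamma\|_\infty<\infty,\qquad\cX^c\in\overline\sS,
\end{equation}
where the \emph{lags} $\gamma$ range over a countable subset of $\R$. We have $\sS\subset\overline\sS\subset\sW^\circ\subset\sW^d$, because bounded densities are dense in $\sS$. Each of these classes is stable under products, adjoints and $\cK\mapsto\cK_+$.

\medskip
Our standing assumption is the following.

\smallskip
{\bf(A1)} $A$ is a kernel with $\int_0^T\!\int_{[-h,t]}|A|(t,ds)f(s)\,dt\le c\|f\|$ for some $c$ and all Borel $f\ge0$. The operator $\cC=\chi\cC\in\sW$ is causal, $\cQ=\cQ^*\in\sW$, and $G\in\mathbb S^n$. Moreover $b\in L^2_\F(\Omega;L^1(0,T;\R^n))$ and $\sigma\in L^2_\F(0,T;\R^n)$.

\smallskip
For instance, (A1) allows a time-varying point delay $M(t)Z(r(t))$, where $r(t)\in[-h,t]$ and $r(t)-r(s)\ge c'(t-s)$ for $t>s$ and some $c'>0$. The coefficient $M$ may be square integrable in the drift and bounded in the diffusion. The next two conditions are assumed only where stated.

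\smallskip
{\bf(A2)} There is $\lambda>0$ with $J_0(0,0,0;u)\ge\lambda\E\|u\|^2$ for all $u\in L^2_\F(0,T;\R^m)$.

\smallskip
{\bf(A3)} $\cC E_2^\top\in\sW^\circ$ and $E_2\cQ E_2^\top\in\sW^\circ$.

\smallskip
Condition (A2) is uniform convexity. To interpret (A3), note that $\sW^\circ$ contains $f\mapsto\int M(\cdot,\theta)f(\cdot-\theta)\mu(d\theta)$ whenever $M$ is bounded and $\mu$ is a finite measure with no singular continuous part. This follows by truncating the density of the absolutely continuous part.

A \emph{gain} is a pair $(\Theta,\cK)$ such that
$$\Theta\in L^2(0,T;\R^{m\times n}),\qquad\cK=\chi\cK\in\sW_+,\qquad\cK E_2^\top\in\sW_{++}.$$
A \emph{closed-loop strategy} is a gain together with $v\in L^2_\F(0,T;\R^m)$. Its \emph{outcome} is the solution of \eqref{state} coupled with
\begin{equation}\label{feedback}
u(t)=\Theta(t)x(t)+\int_{[-h,t)}K(t,ds)Z(s)+v(t),\qquad t\in[t_0,T].
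\end{equation}
The condition on $\cK E_2^\top$ limits the dependence of the control on its own immediate past. It corresponds to the usual non-atomicity condition for neutral equations.

\begin{proposition}\label{wellposed}
Let {\rm(A1)} hold. Every closed-loop strategy has a unique square-integrable adapted outcome for each $(t_0,\xi,\varphi)$. With a constant $c$ depending only on $\cA$, $\cC$ and the gain,
$$\E\sup_{t_0\le t\le T}|x(t)|^2+\E\|u\|^2\le c\Big\{|\xi|^2+\|\varphi\|^2+\E\Big[\Big(\int_0^T|b|dt\Big)^2+\|\sigma\|^2+\|v\|^2\Big]\Big\}.$$
In particular, the zero gain gives the well-posedness of \eqref{state}.
\end{proposition}

\begin{definition}\label{def-opt}
A closed-loop strategy is \emph{optimal} if, for every $(t_0,\xi,\varphi)$, its outcome minimizes $J(t_0,\xi,\varphi;\cdot)$ over $L^2_\F(t_0,T;\R^m)$. Problem (P) is \emph{closed-loop solvable} if an optimal strategy exists.
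\end{definition}

\begin{remark}
As in \cite{HW}, one strategy must serve all initial times. In \cite{MWZ} the initial time is fixed, and the term $v$ constructed for \eqref{five} contains the initial trajectories. Here the kernel acts on the history, and the whole strategy is independent of $(t_0,\xi,\varphi)$.
\end{remark}

\section{The closed-loop solvability of Problem (P)}

\subsection{Problem transformation}

By (A1), the measure $\int_0^T|A|(r,\cdot)dr$ has a density $a\in L^2(\I)$. Hence
$$(\cV Z)(t):=\int_0^{t\vee0}(\cA Z)(r)dr=\int_{-h}^tV(t,s)Z(s)ds,\qquad|V(t,s)|\le a(s).$$
Thus $\cV\in\sS\cap\sW_+$, and $\cG=(I-E_1^\top\cV)^{-1}$ belongs to $I+(\sS\cap\sW_+)$. Put $\bar b(t)=\int_0^{t\vee0}b(r)dr$, and define on all of $\I$
$$w=x-\cV Z-\bar b,\qquad X=(w,u).$$
With $Z_b=\cG E_1^\top\bar b$, $x_b=\bar b(T)+(\cV Z_b)(T)$ and $\Upsilon=\cG^*[V(T,\cdot)^\top]$, we obtain
\begin{equation}\label{inverse}
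Z=\cG X+Z_b,\qquad x(T)=w(T)+\int_\I\Upsilon(s)^\top X(s)ds+x_b.
\end{equation}
The new coefficients are
\begin{equation}\label{hats}
\begin{gathered}
S=\Upsilon G,\qquad\hC=\cC\cG,\qquad\hQ f=\cG^*\cQ\cG f+S\int_\I\Upsilon(s)^\top f(s)ds,\\
\hat\sigma=\sigma+\cC Z_b,\qquad g=Gx_b,\qquad q=\cG^*\cQ Z_b+Sx_b.
\end{gathered}
\end{equation}
Note that $\hC-\cC$ and $\hQ-\cQ$ belong to $\sS$.

\begin{proposition}\label{transform}
Let {\rm(A1)} hold. The state equation \eqref{state} is equivalent to
\begin{equation}\label{new-state}
dw=(\hC X+\hat\sigma)dW\quad\text{on }[t_0,T],
\end{equation}
with $w(t_0)$ and $X|_{[-h,t_0)}$ determined by $(\xi,\varphi)$ and $b$. Up to a constant that vanishes when $b=0$,
\begin{equation}\label{new-cost}
J=\E\big[\ip{Gw(T)}{w(T)}+2\IP{Sw(T)}{X}+\IP{\hQ X}{X}+2\ip{g}{w(T)}+2\IP{q}{X}\big].
\end{equation}
The feedback $u=\Theta w+\hK X+\hat v$ coincides with \eqref{feedback} for
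\begin{equation}\label{back}
\cK=\hK-(\Theta+\hK E_1^\top)\cV,\qquad v=\hat v-(\Theta+\hK E_1^\top)\bar b.
\end{equation}
This is a bijection of the set of closed-loop strategies, and $\cK-\hK\in\sS$.
\end{proposition}

\begin{proof}
The first two assertions follow by inserting \eqref{inverse}. Formula \eqref{back} follows from $X=Z-E_1^\top(\cV Z+\bar b)$. The operator $\Theta\cV$ is in $\sS$, since its density is bounded by $|\Theta(t)|a(s)$. The inverse of \eqref{back} is determined by $\hK=(\cK+\Theta\cV)\cG$.
\end{proof}

By causality, for $b=0$ the change of initial data is a linear bijection of $\R^n\times L^2(-h,t_0;\R^{n+m})$ that fixes each pair $(\xi,0)$.

\subsection{The solvability of the Riccati system}

Let $\mathbb X$ be the Banach space of triples $\bP=(P,\Xi,\Pi)$ with
$$P\in C([0,T];\mathbb S^n),\qquad\Xi\in L^2(0,T;\R^{(n+m)\times n}),\qquad\Pi=\Pi^*\in\sW,$$
where $\Pi$ has size $(n+m)\times(n+m)$. Write $\Pi^{ij}=E_i\Pi E_j^\top$ and $\Xi^i=E_i\Xi$. Define the operator $\cL$ and three matrix functions on $[0,T]$ by
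\begin{equation}\label{RL}
\cL=\chi E_2\Pi_+,\qquad\cR=\Pi^{22}_0,\qquad\ell=\Pi_0^{21}+\Xi^2,\qquad\Lambda=\Pi_0^{11}+\Xi^1+(\Xi^1)^\top.
\end{equation}
The \emph{Riccati system} is
\begin{equation}\label{riccati}
\left\{\begin{aligned}
&\Pi=\hQ+\hC^*P\hC-\cL^*\cR^\dagger\cL,\\
&\Xi=S+(\Pi_+)^*[E_1^\top]-\cL^*[\cR^\dagger\ell]\quad\text{on }[0,T],\\
&\dot P+\Lambda-\ell^\top\cR^\dagger\ell=0,\qquad P(T)=G.
\end{aligned}\right.
\end{equation}
In the second line, $E_1^\top$ is regarded as a constant function. The third line is understood in integrated form.

\begin{definition}
A gain $(\Theta,\hK)$ \emph{matches} $\bP\in\mathbb X$ if $\cR\Theta=-\ell$ and $\cR\hK=-\cL$. We call $\bP$ a \emph{regular solution} if $\cR\ge0$ a.e., the pair
\begin{equation}\label{canonical}
(-\cR^\dagger\ell,\ -\cR^\dagger\cL)
\end{equation}
is a matching gain, and \eqref{riccati} holds. A regular solution is \emph{strongly regular} if $\cR\ge\lambda' I$ a.e.\ for some $\lambda'>0$.
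\end{definition}

\begin{theorem}\label{riccati-thm}
Let {\rm(A1)} hold.

{\rm(i)} There is at most one regular solution of \eqref{riccati}. If it exists, then $V_0(t_0,\xi,0)=\ip{P(t_0)\xi}{\xi}$.

{\rm(ii)} If there is a strongly regular solution, then {\rm(A2)} holds.

{\rm(iii)} If {\rm(A2)} and {\rm(A3)} hold, then there is a strongly regular solution.
\end{theorem}

\begin{remark}
As an illustration, take $h=0$, $dx=u\,dt$ and $J=\E[x(T)^2+\int_0^Tu^2dt]$. Put $p(t)=1/(1+T-t)$. Then $P=\ell=p$, $\cR=1$, and $\Pi^{22}-I$ has the density $p(t\vee s)$. The gain \eqref{canonical} gives $u(t)=-p(t)\big(w(t)+\int_0^tu\,ds\big)=-p(t)x(t)$, which is the classical feedback.
\end{remark}

The inhomogeneous terms lead to a backward system on $[0,T]$:
\begin{equation}\label{backward}
\left\{\begin{aligned}
&\psi(t)=\E\big[\big(q+\hC^*(P\hat\sigma+\zeta)+\hK^*\rho\big)(t)\,\big|\,\cF_t\big],\qquad\rho=E_2\psi,\\
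&d\eta=-(E_1\psi+\Theta^\top\rho)dt+\zeta dW,\qquad\eta(T)=g.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{backward-thm}
Let {\rm(A1)} hold. For every $P\in C([0,T];\mathbb S^n)$ and every gain $(\Theta,\hK)$, the system \eqref{backward} has a unique solution with $\psi,\zeta,\rho\in L^2_\F$ and $\eta\in L^2_\F(\Omega;C([0,T];\R^n))$. It is zero if $b=\sigma=0$.
\end{theorem}

\subsection{The closed-loop solvability of Problem (P)}

\begin{theorem}\label{main}
Let {\rm(A1)} hold.

{\rm(i)} Problem {\rm(P)} is closed-loop solvable if and only if both of the following hold.
\begin{itemize}
\item[\rm(a)] The Riccati system \eqref{riccati} has a regular solution $\bP$.
\item[\rm(b)] The process $\rho$ given by \eqref{backward} for $P$ and the gain \eqref{canonical} satisfies $\cR\hat v+\rho=0$ for some $\hat v\in L^2_\F(0,T;\R^m)$.
\end{itemize}
In that case, the optimal strategies are exactly the images under \eqref{back} of the closed-loop strategies $(\Theta,\hK,\hat v)$ with
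\begin{equation}\label{all-opt}
\cR\Theta=-\ell,\qquad\cR\hK=-\cL,\qquad\cR\hat v=-\rho.
\end{equation}

{\rm(ii)} If {\rm(A2)} and {\rm(A3)} hold, then there is exactly one optimal strategy, namely
\begin{equation}\label{optimal}
u=-\cR^{-1}\Big\{\ell x+\cL Z-(\ell+\cL E_1^\top)(\cV Z+\bar b)+\rho\Big\}.
\end{equation}
For every $(t_0,\xi,\varphi)$, its outcome is the unique minimizer of $J(t_0,\xi,\varphi;\cdot)$.
\end{theorem}

The feedback can be described more precisely when there are finitely many lags $0=\delta_0<\delta_1<\dots<\delta_r$. Let $\Gamma$ be the additive group that they generate. For $\gamma\in\Gamma$, let $d(\gamma)$ be the least number of differences $\delta_i-\delta_j$ whose sum is $\gamma$.

\begin{theorem}\label{structure}
Let {\rm(A1)} and {\rm(A2)} hold. Suppose that, for bounded matrix functions $C^{(i)}$ and $Q_{ij}$,
$$\cC-\sum_iC^{(i)}\tau_{\delta_i}\in\sS,\qquad\cQ-\sum_{i,j}\tau_{\delta_i}^*Q_{ij}\tau_{\delta_j}\in\sS.$$
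Then {\rm(A3)} holds, and the optimal strategy has the form
$$u(t)=\Theta(t)x(t)+\sum_{\gamma\in\Gamma\cap(0,\delta_r]}K_\gamma(t)Z(t-\gamma)+\int_{-h}^tK^c(t,s)Z(s)ds+v(t).$$
Here $K^c$ is square integrable, and $\|K_\gamma\|_\infty\le c\,\vartheta^{d(\gamma)}$ for some $c>0$ and $\vartheta\in(0,1)$.
\end{theorem}

\section{Important cases}

\subsection{Case I: One lag, with delayed control in the diffusion}

Take $h=\delta>0$. In the notation of \cite{MWZ}, with their initial time moved to $0$, let
$$y(t)=x(t-\delta),\quad\nu(t)=u(t-\delta),\quad z(t)=\int_0^tF(t,s)x(s)ds,\quad\mu(t)=\int_0^t\tilde F(t,s)u(s)ds.$$
Consider
\begin{align*}
dx&=[A_1x+A_2y+A_3z+B_1u+B_2\nu+B_3\mu+b]dt\\
&\quad+[C_1x+C_2y+C_3z+D_1u+D_2\nu+D_3\mu+\sigma]dW,\\
J&=\E\Big[\ip{Gx(T)}{x(T)}+\int_0^T\big(x^\top Q_1x+y^\top Q_2y+z^\top Q_3z+u^\top R_1u+\nu^\top R_2\nu\big)dt\Big].
\end{align*}
Assume that $A_i,B_i$ are square integrable, the other matrix coefficients are bounded, the weights are symmetric, and $b,\sigma$ are as in (A1). Then (A1) and (A3) hold.

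\begin{corollary}\label{one-lag}
Under {\rm(A2)}, the unique optimal strategy of this problem is
$$u(t)=K_1(t)x(t)+\int_{-\delta}^t\big[K_2(t,s)x(s)+K_4(t,s)u(s)\big]ds+K_3(t)x(t-\delta)+K_5(t)u(t-\delta)+v(t),$$
where $K_1,K_2,K_4$ are square integrable and
\begin{gather*}
K_3=-\cR^{-1}D_1^\top PC_2,\qquad K_5=-\cR^{-1}D_1^\top PD_2,\\
\cR(t)=(R_1+D_1^\top PD_1)(t)+\one_{\{t+\delta\le T\}}\big(R_2+D_2^\top PD_2-K_5^\top\cR K_5\big)(t+\delta).
\end{gather*}
\end{corollary}

\begin{remark}
The setting of \cite{MWZ} has $D_2=D_3=0$, $G=0$, $Q_i\ge0$ and $R_1(t)+R_2(t+\delta)\one_{\{t+\delta<T\}}\ge\lambda I$. These conditions imply (A2) and $K_5=0$. Moving the integral over $[-\delta,0]$ into $v$ then gives \eqref{five}. If $D_1^\top PD_2\ne0$, the sixth term $K_5$ is unavoidable, because the optimal strategy is unique.

Theorem \ref{main}(i) also decides, without (A2), when a strategy of the above form with $K_5=0$ and bounded $K_3$ is optimal. One exists if and only if (a) and (b) hold and $\cR^\dagger\cL-M\tau_\delta E_1\in\sS$ for some bounded $M$. Indeed, this form is preserved by \eqref{back} and by left multiplication with $\cR^\dagger\cR$.
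\end{remark}

\subsection{Case II: Two incommensurate lags}

Let $0<\delta_1<\delta_2=h$ with $\delta_1/\delta_2$ irrational, and let $T>\delta_1+\delta_2$. With $n=2$ and $m=1$, consider
$$dx_i(t)=[u(t)-u(t-\delta_i)]dW(t),\quad i=1,2,\qquad J=\E\Big[|x(T)|^2+\int_0^Tu^2dt\Big].$$
The group $\Gamma=\mathbb Z\delta_1+\mathbb Z\delta_2$ is dense in $\R$.

\begin{proposition}\label{dense}
The unique optimal strategy of this problem is $u(t)=\sum_{\gamma\in\Gamma\cap(0,\delta_2]}k_\gamma(t)u(t-\gamma)$. For every $\gamma\in\Gamma\cap(0,\delta_2]$, one has $k_\gamma>0$ a.e.\ on $(0,T-\delta_1-\delta_2)$.
\end{proposition}

Thus every lag permitted by Theorem \ref{structure} occurs. No strategy made of finitely many lags and an integral term is optimal here.

\subsection{Case III: A singular continuous control delay}

Let $0<h<T$. Let $\mu$ be a probability measure without atoms, carried by a compact set $F\subset(0,h]$ that is linearly independent over $\mathbb Q$. Such measures exist because $\R$ contains independent Cantor sets \cite[Chapter 5]{Ru}. With $n=m=1$ and $\kappa\in\R$, consider
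$$dx(t)=\kappa\Big(\int u(t-\theta)\mu(d\theta)\Big)dW(t),\qquad J=\E\Big[x(T)^2+\int_0^Tu^2dt\Big].$$
Conditions (A1) and (A2) hold for every $\kappa$. Let $\cD f=\chi\,(\mu*f)$ on $L^2(0,T)$, so that $0<\|\cD\|\le1$.

\begin{proposition}\label{singular}
This problem is closed-loop solvable if and only if $|\kappa|\,\|\cD\|<1$.
\end{proposition}

\begin{remark}
By uniform convexity, this problem has a unique minimizing control for every $\kappa$ and all initial data. What fails for $|\kappa|\,\|\cD\|\ge1$ is its synthesis by a strategy \eqref{feedback}. The proof uses the classical mechanism of the Wiener--Pitt phenomenon, the mutual singularity of convolution powers \cite{Ru,WP}.
\end{remark}

\section{Concluding remarks}

Under (A1), closed-loop solvability is equivalent to regular solvability of \eqref{riccati} together with a range condition. Uniform convexity is sufficient when (A3) holds, and it is not sufficient in general. We do not claim that (A3) is necessary for an individual problem. For time-varying point delays of the control in the diffusion, the characterization applies, but we have not proved that uniform convexity implies existence. Our necessity result uses all initial times, and we do not characterize optimality at one fixed initial time.

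\appendix
\section{Appendix}

By Proposition \ref{transform}, we may work with \eqref{new-state} and \eqref{new-cost}. From now on strategies act on $X=(w,u)$, and we write $(\Theta,\cK,v)$ for $(\Theta,\hK,\hat v)$. Given a gain, put $\cK_i=\cK E_i^\top$ and
$$\e_\beta=\sup_{0\le s\le T}\int_s^Te^{-2\beta(t-s)}\big(1+|\Theta(t)|^2\big)dt.$$
Since $|\Theta|^2$ is integrable, $\e_\beta\to0$ as $\beta\to\infty$.

\begin{proof}[\bf The proof of Proposition \ref{wellposed}]
Let $\mathbb H=L^2_\F(0,T;\R^n)\times L^2_\F(0,T;\R^m)$. For $(\Sigma,u)\in\mathbb H$, put $w=\int_0^\cdot\Sigma\,dW$, $X=(w,u)$ and
$$\mathbb T(\Sigma,u)=(\hC X,\ \Theta w+\cK X).$$
Use the equivalent norms $\|f\|_\beta^2=\E\int_0^Te^{-2\beta t}|f|^2dt$. The It\^o isometry gives $\|w\|_\beta^2+\|\Theta w\|_\beta^2\le\e_\beta\|\Sigma\|_\beta^2$. In these norms a causal operator $\cN$ has norm at most $\|\cN^\beta\|_\sW\le\|\cN\|_\sW$. Moreover $\|\cK_2^\beta\|_\sW\to0$. Hence $\mathbb T$ differs by $o(1)$ from the map $(\Sigma,u)\mapsto(\hC E_2^\top u,0)$, which is uniformly bounded and has square zero. So $\|\mathbb T^2\|_\beta<1$ for large $\beta$, and $(I-\mathbb T)^{-1}=\sum_k\mathbb T^k$. This inverse preserves the processes supported in $[t_0,T]$.

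Let $X^0$ equal the given history on $[-h,t_0)$ and $(w(t_0),0)$ on $[t_0,T]$. The closed-loop system is equivalent to
$$(I-\mathbb T)(\Sigma,u)=\one_{[t_0,T]}\big(\hC X^0+\hat\sigma,\ \Theta w(t_0)+\cK X^0+v\big).$$
Existence and uniqueness follow. Doob's inequality and $x=w+\cV Z+\bar b$ give the estimate.
\end{proof}

\begin{proof}[\bf The proof of Theorem \ref{backward-thm}]
Given $(\zeta,\rho)\in\mathbb H$, define $\psi$ by the first formula in \eqref{backward}. Since $E_1\psi+\Theta^\top\rho\in L^2_\F(\Omega;L^1)$, martingale representation gives a unique pair $(\eta,\zeta')$ with
$$d\eta=-(E_1\psi+\Theta^\top\rho)dt+\zeta'dW,\qquad\eta(T)=g.$$
Solutions of \eqref{backward} correspond to fixed points of the affine map $(\zeta,\rho)\mapsto(\zeta',E_2\psi)$. To identify its linear part, take $g,q,\hat\sigma=0$. With $\Sigma,u,w,X$ as in the preceding proof, It\^o's formula for $\ip\eta w$ gives
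$$\E\int_0^T\big[\ip{\zeta'}\Sigma+\ip{E_2\psi}u\big]dt=\E\int_0^T\big[\ip\psi X+\ip\rho{\Theta w}\big]dt=\big\langle(\zeta,\rho),\mathbb T(\Sigma,u)\big\rangle_{\mathbb H}.$$
So the linear part is $\mathbb T^*$, and $I-\mathbb T^*$ is invertible.
\end{proof}

For a gain $(\Theta,\cK)$, consider the linear \emph{Lyapunov system}
\begin{equation}\label{lyap}
\Pi=\hQ+\hC^*P\hC+\Pi',\qquad\Xi=S+(\Pi_+)^*[E_1^\top]+\Xi',\qquad P(t)=G+\int_t^T(\Lambda+\Lambda')ds.
\end{equation}
The last two equations hold on $[0,T]$, and with the notation \eqref{RL},
$$\Pi'=\cK^*\cL+\cL^*\cK+\cK^*\cR\cK,\quad\Xi'=\cK^*[\ell+\cR\Theta]+\cL^*[\Theta],\quad\Lambda'=\Theta^\top\ell+\ell^\top\Theta+\Theta^\top\cR\Theta.$$
The next two lemmas do not use the particular formulas \eqref{hats}. They hold for any causal $\hC=\chi\hC\in\sW$, self-adjoint $\hQ\in\sW$ and $S\in L^2$.

\begin{lemma}\label{lyap-lemma}
For every gain, \eqref{lyap} has a unique solution in $\mathbb X$.
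\end{lemma}

\begin{proof}
Let $e_\beta(t)=e^{\beta t}$, and use the equivalent norms
$$|P|_\beta=\|e_{2\beta}P\|_\infty,\qquad|\Pi^{ij}|_\beta=\|e_\beta\Pi^{ij}e_\beta\|_\sW,\qquad|\Xi^i|_\beta=\|e_{2\beta}\Xi^i\|.$$
Order the six independent components as $P,\Pi^{22},\Pi^{21},\Pi^{11},\Xi^2,\Xi^1$. Let $|\bP|_\beta$ be the sum of their norms, and $|\Pi|_\beta$ the sum over the three blocks of $\Pi$. Let $\mathbb L\bP=(\tilde P,\tilde\Xi,\tilde\Pi)$ be the linear part of the right-hand sides of \eqref{lyap}. Put $k_i=\|\cK_i^\beta\|_\sW$, so that $k_1$ is bounded and $k_2\to0$.

We have $e_\beta\cK_i^*=(\cK_i^\beta)^*e_\beta$ and $e_\beta\hC^*P\hC e_\beta=(\hC^\beta)^*(e_{2\beta}P)\hC^\beta$. For causal $\cN$, (W2) gives $\|e_{2\beta}\cN^*\|\le\|e_\beta\cN e_\beta\|_\sW$. With $c$ independent of $\beta\ge1$, these facts give
\begin{align*}
|\tilde P|_\beta&\le c\,(\e_\beta+\e_\beta^{1/2})\,|\bP|_\beta,\\
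|\tilde\Pi^{ij}|_\beta&\le c|P|_\beta+k_i|\Pi^{2j}|_\beta+k_j|\Pi^{2i}|_\beta+k_ik_j|\Pi^{22}|_\beta,\\
|\tilde\Xi^i|_\beta&\le c|\Pi|_\beta+k_i|\Xi^2|_\beta.
\end{align*}
The first line uses the Cauchy--Schwarz inequality for the terms containing $\Xi$. In the chosen order, these bounds form a bounded strictly lower triangular $6\times6$ matrix plus a matrix that tends to zero. Hence $\mathbb L^6$ is a contraction for large $\beta$, and $I-\mathbb L$ is invertible.
\end{proof}

\begin{lemma}\label{rep-lemma}
Let $\bP$ solve \eqref{lyap}, and let $\rho$ be given by \eqref{backward} for the same gain. For any control $u$, put $v=u-\Theta w-\cK X$. Then
\begin{equation}\label{rep}
J(t_0,\xi,\varphi;u)=c_0+\E\int_{t_0}^T\Big[\ip{\cR v}v+2\big\langle v,(\cL+\cR\cK)X+(\ell+\cR\Theta)w+\rho\big\rangle\Big]dt,
\end{equation}
where $c_0$ does not depend on $u$. If $b,\sigma,\varphi$ vanish, then $c_0=\ip{P(t_0)\xi}\xi$.
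\end{lemma}

\begin{proof}
Write $\simeq$ for equality up to a term that is independent of $u$ and vanishes when $b,\sigma,\varphi$ vanish. Integrals without limits are over $[t_0,T]$.

For causal $\cN\in\sW$ and a deterministic matrix function $M\in L^2$, we claim that
\begin{equation}\label{mart}
\E\int\ip{\cN X}{Mw}\simeq\E\int\ip X{\cN^*[M]w}.
\end{equation}
Write the left side as an integral against $N(t,ds)dt$. Fubini's theorem applies because $\cN\in\sW$ and $\sup_{t\ge t_0}\E|w(t)|^2<\infty$. Since $s\le t$ and $w$ is a martingale on $[t_0,T]$, we may replace $w(t)$ by $w(s\vee t_0)$. The region $s\ge t_0$ gives the right side, and the region $s<t_0$ contributes a term $\simeq0$. The same argument gives $\E\IP{Sw(T)}X\simeq\E\int\ip X{Sw}$.

Apply It\^o's formula to $\ip{Pw}w$ and use \eqref{lyap}. This gives $J\simeq\E\ip{P(t_0)w(t_0)}{w(t_0)}+J_1+2J_2$, where
\begin{align*}
J_1&=\E\Big[\IP{(\Pi-\Pi')X}X+\int\big(2\ip X{Sw}-\ip{(\Lambda+\Lambda')w}w\big)\Big],\\
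J_2&=\E\Big[\ip g{w(T)}+\IP qX+\int\ip{P\hat\sigma}{\hC X}\Big].
\end{align*}
Put $p=\cL X+\ell w$ and $k=\cK X+\Theta w$. Since $\Pi=\Pi_0+\Pi_++(\Pi_+)^*$, formula \eqref{mart} gives
$$\E\IP{\Pi X}X\simeq\E\int\big(\ip{\Pi_0X}X+2\ip{\cL X}u+2\ip X{(\Pi_+)^*[E_1^\top]w}\big).$$
By the second equation of \eqref{lyap} and \eqref{RL},
$$J_1\simeq\E\int\big(\ip{\cR u}u+2\ip up\big)-\E\Big[\IP{\Pi'X}X+\int\big(2\ip X{\Xi'w}+\ip{\Lambda'w}w\big)\Big].$$
By \eqref{mart}, the last expectation is $\simeq\E\int(\ip{\cR k}k+2\ip kp)$. Since $u=v+k$,
$$J_1\simeq\E\int\big(\ip{\cR v}v+2\ip v{p+\cR k}\big).$$
Finally, It\^o's formula gives $\E\ip g{w(T)}\simeq\E\int(\ip\zeta{\hC X}-\ip{E_1\psi+\Theta^\top\rho}w)$. The definition of $\psi$ then yields
$$J_2\simeq\E\int\big(\ip\psi X-\ip\rho{\cK X}-\ip{E_1\psi}w-\ip\rho{\Theta w}\big)=\E\int\ip\rho v.$$
This proves \eqref{rep}.
\end{proof}

\begin{lemma}\label{ident}
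Let $(\Theta,\cK)$ be a gain, $\cN=\chi\cN\in\sW_+$ and $M\in L^2(0,T;\R^{m\times n})$. Suppose that $\cN X+Mw=0$ on $[t_0,T]$ along the outcome of $(\Theta,\cK,0)$ in Problem {\rm(P$_0$)}, for all $t_0$ and all initial data. Then $\cN=0$ and $M=0$.
\end{lemma}

\begin{proof}
Take $w(t_0)=0$ and an arbitrary history $f$ for $X$, and put $\pi=\one_{[t_0,T]}$. Then $\E w=0$ on $[t_0,T]$, so $\E X=f+E_2^\top(I-\cK_2)^{-1}\pi\cK f$. With $\cB=\cN E_2^\top(I-\cK_2)^{-1}\in\sW_+$, the hypothesis gives
$$\pi\cN(1-\pi)=-\cB\pi\cK(1-\pi).$$
Divide $[0,T)$ into $j$ equal intervals $I_i=[t_i,t_{i+1})$. For an operator $\cX$, put $\cX^{(j)}=\sum_i\one_{I_i}\cX\one_{I_i}$. Take $t_0=t_i$ in the last identity, multiply on the left by $\one_{I_i}$, and sum over $i$. By causality,
$$\cN-\cN^{(j)}=-\cB^{(j)}(\cK-\cK^{(j)}).$$
For $\cX\in\sW_+$, the operators $\cX^{(j)}$ are uniformly bounded. Their kernels are carried by $0<t-s<T/j$, so they tend strongly to zero by dominated convergence. Hence $\cN=0$. Taking expectations with $t_0=0$ and arbitrary $w(0)$ now gives $M=0$.
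\end{proof}

\begin{proof}[\bf The proof of Theorem \ref{main}(i) and Theorem \ref{riccati-thm}(i), (ii)]
If a gain $(\Theta,\cK)$ matches $\bP$, then \eqref{canonical} equals $\cR^\dagger\cR(\Theta,\cK)$ and is also a matching gain. Moreover, \eqref{lyap} and \eqref{riccati} are then the same equations. When they hold, \eqref{rep} becomes
\begin{equation}\label{square}
J=c_0+\E\int_{t_0}^T\big[\ip{\cR v}v+2\ip\rho v\big]dt.
\end{equation}
By Proposition \ref{wellposed}, $u\mapsto v$ is a bijection of $L^2_\F(t_0,T;\R^m)$.

{\it Step 1: necessity.} Let $(\Theta,\cK,\bar v)$ be optimal, and let $\bP$ solve \eqref{lyap}. The outcome of $(\Theta,\cK,v)$ is $X^1+X^2$. Here $X^1$ is the outcome of $(\Theta,\cK,0)$ in (P$_0$) with data $(\xi,\varphi)$, and $X^2$ is the outcome of $(\Theta,\cK,v)$ in (P) with zero data. The derivative of \eqref{rep} with respect to $v$ vanishes at $\bar v$ for all data. The only part of this derivative that depends on the data is $2(\cL+\cR\cK)X^1+2(\ell+\cR\Theta)w^1$. It is linear in the data, so it vanishes. By Lemma \ref{ident}, the gain matches $\bP$. Now $\bar v$ minimizes \eqref{square}, which forces $\cR\ge0$ and $\cR\bar v+\rho=0$. In particular, $\bP$ is a regular solution.

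{\it Step 2: uniqueness of the regular solution.} Let $\bP$ and $\tilde\bP$ be regular solutions, with matching gains $(\Theta,\cK)$ and $(\tilde\Theta,\tilde\cK)$. By \eqref{square} with $\rho=0$, both gains are optimal for (P$_0$) with $v=0$, and $V_0(t_0,\xi,0)=\ip{P(t_0)\xi}\xi$. Formula \eqref{square} for $\bP$ then shows that
$$\cR(\tilde\Theta-\Theta)w+\cR(\tilde\cK-\cK)X=0$$
along all outcomes of $(\tilde\Theta,\tilde\cK,0)$. By Lemma \ref{ident}, $(\tilde\Theta,\tilde\cK)$ matches $\bP$. So $\bP$ and $\tilde\bP$ solve the same Lyapunov system, and Lemma \ref{lyap-lemma} gives $\bP=\tilde\bP$.

{\it Step 3: the range condition and sufficiency.} Suppose that, for one matching gain, the solution of \eqref{backward} satisfies $\rho=-\cR\bar v$ with $\bar v\in L^2_\F$. For every matching gain we then have $\cK^*\rho=\cL^*\bar v$ and $\Theta^\top\rho=\ell^\top\bar v$. So the same processes solve \eqref{backward} for all matching gains. Together with Steps 1 and 2, this shows that (a), (b) and \eqref{all-opt} are necessary. Conversely, under these conditions $\hat v$ minimizes \eqref{square} for all $(t_0,\xi,\varphi)$, so the strategy is optimal.

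{\it Step 4: uniform convexity.} If $\bP$ is strongly regular, then \eqref{square} gives $J_0(0,0,0;u)\ge\lambda'\E\|v\|^2$. Proposition \ref{wellposed} gives $\E\|u\|^2\le c\,\E\|v\|^2$. Hence (A2) holds.
\end{proof}

The existence proof rests on the following factorization lemma. In it, all operators act on $L^2(0,T;\R^m)$.

\begin{lemma}\label{factor}
Let $H=H^*\in\sW^\circ$ and $H\ge\lambda I$ with $\lambda>0$. Then there is $\cY\in\sW^\circ\cap\sW_+$ such that
\begin{equation}\label{WH}
\big(H(I+\cY)\big)_+=0.
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: a bound along orbits.} Let $\cX$ be as in \eqref{wiener}, with lags in a countable group $\Gamma$. We take $X_\gamma(t)=0$ unless both $t$ and $t-\gamma$ lie in $[0,T]$. We claim that, for a.e.\ $s$, the matrix
$$X^{(s)}=\big(X_{\alpha-\alpha'}(s+\alpha)\big)_{\alpha,\alpha'\in\Gamma}$$
has norm at most $\|\cX\|$ on $\ell^2(\Gamma;\R^m)$.

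For a.e.\ $s$, each $s+\alpha$ is a Lebesgue point of each $X_\gamma$. Fix such an $s$. For a finitely supported family $f=(f_\alpha)$, put
$$f^\e=\e^{-1/2}\chi\sum_\alpha f_\alpha\one_{[s+\alpha,s+\alpha+\e]}.$$
For small $\e$ we have $\|f^\e\|\le|f|_{\ell^2}$, and $f^\e\to0$ weakly. Hence $\|\cX^cf^\e\|\to0$. Let $g$ be a second such family, and consider the contribution of $(f_{\alpha'},g_\alpha)$ to $\IP{\cX^af^\e}{g^\e}$. The lag $\gamma=\alpha-\alpha'$ gives an average that converges to $\ip{X_{\alpha-\alpha'}(s+\alpha)f_{\alpha'}}{g_\alpha}$. Any other contributing lag satisfies $0<|\gamma-(\alpha-\alpha')|\le\e$, and the sum of $\|X_\gamma\|_\infty$ over these lags tends to zero. Thus $\IP{\cX f^\e}{g^\e}\to\ip{X^{(s)}f}g$, which proves the claim.

{\it Step 2: the point delays.} Write $H=H^a+H^c$ as in \eqref{wiener}. After symmetrizing, both parts are self-adjoint. Choose $c>\|H\|$, and put $\cX=I-H/c$ and $\vartheta=\|\cX\|\in(0,1)$. For $\cY=\sum_\alpha Y_\alpha\tau_\alpha$, define
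$$\|\cY\|_1=\sum_\alpha\|Y_\alpha\|_\infty,\qquad\|\cY\|_{\rm col}=\operatorname*{ess\,sup}_s\ \sup_{|e|=1}\Big(\sum_\alpha|Y_\alpha(s+\alpha)e|^2\Big)^{1/2}.$$
Then $\|Y_\alpha\|_\infty\le\|\cY\|_{\rm col}$ and $\|I\|_{\rm col}=1$. The map $\mathsf T\cY=(\cX^a\cY)_+$ multiplies the column $(Y_\alpha(s+\alpha))_\alpha$ by $X^{(s)}$ and deletes the entries with $\alpha\le0$. By Step 1,
\begin{equation}\label{col}
\|\mathsf T\cY\|_{\rm col}\le\vartheta\|\cY\|_{\rm col}.
\end{equation}

We now pass to the norm $\|\cdot\|_1$. Choose $\e>0$ with $\vartheta+2\e<1$, and a finite set $\Delta\subset\Gamma$ with $\sum_{\gamma\notin\Delta}\|X_\gamma\|_\infty\le\e$. Split $\mathsf T=\mathsf T_\Delta+\sum_{\gamma\notin\Delta}\mathsf T_\gamma$ according to the lags of $\cX^a$. In the column norm, $\mathsf T_\gamma$ has norm at most $\|X_\gamma\|_\infty$, and $\mathsf T_\Delta$ has norm at most $\vartheta+\e$.

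Expand $\mathsf T^kI$ into words in these maps. Consider a word with $j$ letters $\mathsf T_\Delta$ and further letters $\mathsf T_{\gamma_1},\dots,\mathsf T_{\gamma_{k-j}}$. Each lag of the resulting operator is $\gamma_1+\dots+\gamma_{k-j}$ plus a sum of $j$ elements of $\Delta$. There are at most $(k+1)^{|\Delta|}$ such numbers. So the $\|\cdot\|_1$ norm of this operator is at most $(k+1)^{|\Delta|}$ times its column norm. Summing over all words gives
$$\|\mathsf T^kI\|_1\le(k+1)^{|\Delta|}(\vartheta+2\e)^k.$$
Therefore
\begin{equation}\label{Ya}
\cY^a=\sum_{k\ge1}\mathsf T^kI
\end{equation}
converges in $\|\cdot\|_1$. It satisfies $\cY^a=\mathsf T(I+\cY^a)$, which means $(H^a(I+\cY^a))_+=0$.

{\it Step 3: the distributed part.} The operator $R=(I+\cY^a)^*H^a(I+\cY^a)$ is self-adjoint and has $R_+=0$, so it is a multiplication operator. By (W3) and (W4), $I+\cY^a$ is invertible. Thus $H_1=(I+\cY^a)^*H(I+\cY^a)$ is uniformly positive and lies in $R+\overline\sS$.

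Choose $c_1>\|H_1\|$ and put $\cX_1=I-H_1/c_1$. By Step 1, $\|I-R/c_1\|_\infty\le\|\cX_1\|<1$. Hence we can write $\cX_1=\cX'+\cX''$ with
$$\cX''\in\sS,\qquad\cX'\in I-R/c_1+\overline\sS,\qquad\|\cX'\|_\sW<1.$$
Solve in turn
$$\cY'=\big(\cX'(I+\cY')\big)_+,\qquad\cY''=\big(\cX_1\cY''+\cX''(I+\cY')\big)_+.$$
The first equation is a contraction in $\overline\sS$. The second is a contraction in the Hilbert--Schmidt norm, because $\|\cX_1\|<1$. Adding them gives $(H_1(I+\cY'+\cY''))_+=0$. Since $(I+\cY^a)^{-1}$ is causal, \eqref{WH} holds for $I+\cY=(I+\cY^a)(I+\cY'+\cY'')$.
\end{proof}

If $H^c\in\sS$, one can take $\cX'=I-R/c_1$ in Step 3. Then $\cY'=0$ and $\cY-\cY^a\in\sS$.

For a bounded measurable function $P:[0,T]\to\mathbb S^n$, put
$$\cM(P)=\hQ+\hC^*P\hC,\qquad H(P)=\chi E_2\cM(P)E_2^\top\chi\quad\text{on }L^2(0,T;\R^m).$$
The \emph{noise-free problem for $P$} is the homogeneous problem \eqref{new-state}--\eqref{new-cost} with $(\hC,\hQ)$ replaced by $(0,\cM(P))$. For zero history and deterministic $u\in L^2(t,T;\R^m)$, its cost is
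$$j_P(t,\xi;u)=\ip{G\xi}\xi+2\IP{S\xi}X+\IP{\cM(P)X}X,\qquad X=\one_{[t,T]}(\xi,u).$$

\begin{lemma}\label{noisefree}
Suppose that $E_2\cM(P)E_2^\top\in\sW^d$, that $H(P)\ge\lambda I$ with $\lambda>0$, and that $\cY\in\sW^d\cap\sW_+$ satisfies \eqref{WH} for $H(P)$. Then the Riccati system of the noise-free problem has a strongly regular solution $(\Phi(P),\Xi,\Pi)$. It satisfies $\ip{\Phi(P)(t)\xi}\xi=\min_uj_P(t,\xi;u)$, and its matching gain has
\begin{equation}\label{K-formula}
\cK=-\cR^{-1}\big((I+\cY)^*\chi E_2\cM(P)\big)_+.
\end{equation}
If $\Phi(P)=P$, the same triple is a strongly regular solution of \eqref{riccati}.
\end{lemma}

\begin{proof}
Write $\cM=\cM(P)$, $H=H(P)$ and $(I+\cY)^{-1}=I-N$. The operator $\cR=(I+\cY)^*H(I+\cY)$ is self-adjoint and uniformly positive, and $\cR_+=0$. So it is a bounded, uniformly positive matrix function. Define $\cK$ by \eqref{K-formula}. By (W4), $\cK_2\in\sW_{++}$. Moreover,
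$$\cK_2\chi=-\cR^{-1}\big((I+\cY)^*H\big)_+=-\cR^{-1}\big(\cR(I-N)\big)_+=N.$$
By \eqref{K-formula}, $\chi E_2\cM=(I-N)^*(-\cR\cK+\cB)$ for some $\cB$ with $\cB_+=0$. Put $\Pi=\cM-\cK^*\cR\cK$. Using $H=(I-N)^*\cR(I-N)$, we find
$$\chi E_2\Pi=-\cR\cK+(I-N)^*\cB,\qquad\chi\Pi^{22}\chi=\cR-\cR N-N^*\cR.$$
Hence $\cL=-\cR\cK$, and $\cR$ agrees with \eqref{RL}. This is the first Riccati equation.

The second equation reads $\Xi=S+(\Pi_+)^*[E_1^\top]+\cK^*[\Pi_0^{21}+\Xi^2]$. Its lower block determines $\Xi^2\in L^2$, because $I-N^*$ is invertible. Its upper block then defines $\Xi^1$. Integrating the third equation defines $\Phi(P)$. The formula for the minimum follows from \eqref{square}, and the last assertion from the definition of $\cM(P)$.
\end{proof}

\begin{proof}[\bf The proof of Theorem \ref{riccati-thm}(iii) and Theorem \ref{main}(ii)]
By (A3), and since $\hC-\cC,\hQ-\cQ\in\sS$, we have $E_2\cM(P)E_2^\top\in\sW^\circ$ for every bounded $P$. So Lemmas \ref{factor} and \ref{noisefree} apply whenever $H(P)\ge\lambda I$.

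{\it Step 1: positivity.} Let $\bP=(P,\Xi,\Pi)$ solve \eqref{lyap} for some gain $(\Theta,\cK)$. The same triple solves the Lyapunov system of the noise-free problem for $P$. We show that
\begin{equation}\label{step1}
H(P)\ge\lambda I,\qquad\Phi(P)\le P.
\end{equation}
Given a deterministic $\bar u\in L^2(0,T;\R^m)$, put $v=(I-\cK_2)\bar u$. Let $X=(w,u)$ be the outcome of $(\Theta,\cK,v)$ in (P$_0$), with $t_0=0$ and zero data. Then $\E X=(0,\bar u)$, which is the outcome of the same strategy in the noise-free problem. Since $v$ is deterministic, the right side of \eqref{rep} depends on $X$ only through $\E X$. So the two costs coincide, and
$$\IP{H(P)\bar u}{\bar u}=J_0(0,0,0;u)\ge\lambda\E\|u\|^2\ge\lambda\|\bar u\|^2.$$
Next, \eqref{rep} with $v=0$ shows that $\ip{P(t)\xi}\xi$ is a value of $j_P(t,\xi;\cdot)$. This proves \eqref{step1}.

{\it Step 2: iteration.} Start with the zero gain. Given the $k$-th gain, let $P^k$ be the first component of the solution of \eqref{lyap}. Let the next gain be the matching gain of Lemma \ref{noisefree} for $P^k$. The triple in that lemma solves \eqref{lyap} for the new gain, with $\hQ$ replaced by $\hQ+\hC^*(P^k-\Phi(P^k))\hC$.

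Let $X$ be the outcome of the new gain in (P$_0$), with $v=0$ and data $(t,\xi,0)$. Applying \eqref{rep} to the two costs gives
$$\ip{\Phi(P^k)(t)\xi}\xi=\ip{P^{k+1}(t)\xi}\xi+\E\IP{(P^k-\Phi(P^k))\hC X}{\hC X}.$$
Together with \eqref{step1}, this yields
\begin{equation}\label{sandwich}
P^{k+1}\le\Phi(P^k)\le P^k.
\end{equation}
By (A2) and Proposition \ref{wellposed}, there is $c$ independent of $t$ such that
$$J_0(t,\xi,0;u)\ge\lambda\E\|u\|^2-c|\xi|(\E\|u\|^2)^{1/2}-c|\xi|^2.$$
Since $\ip{P^k(t)\xi}\xi$ is a value of $J_0(t,\xi,0;\cdot)$, the $P^k$ are uniformly bounded below. They therefore decrease pointwise to a bounded measurable function $P$.

{\it Step 3: the limit.} By dominated convergence, $H(P)\ge\lambda I$ and $j_{P^k}(t,\xi;u)\downarrow j_P(t,\xi;u)$. Hence
$$\lim_k\ip{\Phi(P^k)(t)\xi}\xi=\inf_k\inf_uj_{P^k}(t,\xi;u)=\inf_uj_P(t,\xi;u)=\ip{\Phi(P)(t)\xi}\xi.$$
Now \eqref{sandwich} gives $\Phi(P)=P$. By Lemma \ref{noisefree}, \eqref{riccati} has a strongly regular solution.

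Since $\cR^{-1}$ is bounded, condition (b) holds and \eqref{all-opt} has exactly one solution. Formula \eqref{back} turns it into \eqref{optimal}. The minimizer of \eqref{square} is unique as well.
\end{proof}

\begin{proof}[\bf The proof of Theorem \ref{structure}]
Condition (A3) is immediate. Let $P$ come from the strongly regular solution. Modulo $\sS$, the operator $\cM(P)$ is a finite sum $\cM^a$ with lags in $\Delta=\{\delta_i-\delta_j\}$. The lags $\alpha$ of $\mathsf T^kI$ therefore satisfy $d(\alpha)\le k$. By \eqref{col} and \eqref{Ya}, the coefficient of $I+\cY^a$ at lag $\alpha$ has norm at most $\vartheta^{d(\alpha)}/(1-\vartheta)$.

By \eqref{K-formula} and the observation after Lemma \ref{factor}, the optimal $\cK$ equals
$$-\cR^{-1}\big((I+\cY^a)^*\chi E_2\cM^a\big)_+$$
modulo $\sS$. By Proposition \ref{transform}, the same is true in the original variables. Each lag of this operator is a positive number $\gamma=\gamma'-\alpha$ with $\gamma'\in\Delta$, $\alpha\in\Gamma$ and $\alpha\ge0$. Thus $\gamma\le\delta_r$ and $d(\alpha)\ge d(\gamma)-1$. At most $|\Delta|$ terms contribute to each $\gamma$, which gives the bound.
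\end{proof}

\begin{proof}[\bf The proof of Corollary \ref{one-lag}]
By Theorem \ref{structure}, $\cK=(K_3,K_5)\tau_\delta$ modulo $\sS$. Hence $\cK^*\cR\cK$ is a multiplication operator modulo $\sS$, and so is $\cQ$. Also $\hC=(C_1,D_1)+(C_2,D_2)\tau_\delta$ modulo $\sS$. Now compare atoms in $\Pi=\hQ+\hC^*P\hC-\cK^*\cR\cK$. At lag $\delta$, the lower block row gives $-\cR(K_3,K_5)=D_1^\top P(C_2,D_2)$. At lag $0$, the $(2,2)$ block gives the formula for $\cR$.
\end{proof}

\begin{proof}[\bf The proof of Proposition \ref{dense}]
Here $X=Z$ and $S=0$. With zero history the control $u=0$ is optimal, so $P=I$. The only nonzero block of $\cM(P)$ is
$$\cM^{22}=\chi+\sum_{i=1}^2(I-\tau_{\delta_i})^*\chi(I-\tau_{\delta_i}).$$
The construction in Lemma \ref{noisefree} gives $\Theta=0$ and $\cK_1=0$, and we may take $\cY=\cY^a$.

Since $\|H\|\le9$, we may use $\cX=I-H/10$. All its coefficients are nonnegative, and $X_{\pm\delta_i}(t)=1/10$ whenever $t$ and $t\mp\delta_i$ lie in $[0,T]$. Let $y_\alpha(t)$ be the coefficient of $I+\cY$ at lag $\alpha$, evaluated at $t+\alpha$. By \eqref{Ya}, $y_\alpha\ge0$, $y_0=1$, and $y_\alpha=0$ for $\alpha<0$. Moreover, $y_\alpha(t)>0$ if there is a path from $t$ to $t+\alpha$ with steps $\pm\delta_1,\pm\delta_2$ that stays in $(t,T]$ after leaving $t$.

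Let $L=\delta_1+\delta_2$ and $\alpha\in\Gamma\cap(0,L)$. Then $\alpha\equiv k\delta_1$ modulo $L$ for some integer $k\ne0$. As $j$ runs from $0$ to $k$, the residues of $j\delta_1$ in $[0,L)$ form a path from $0$ to $\alpha$ with steps $\pm\delta_1,\pm\delta_2$. It never returns to $0$, because $\delta_1/L$ is irrational. Hence $y_\alpha(t)>0$ for $0<t<T-L$.

The positive lags of $\chi\cM^{22}$ are $\delta_1$ and $\delta_2$, each with coefficient $-1$. So \eqref{K-formula} gives
$$\cR(t)k_\gamma(t)=y_{\delta_1-\gamma}(t)+y_{\delta_2-\gamma}(t).$$
For $\gamma\in\Gamma\cap(0,\delta_2]$ we have $\delta_2-\gamma\in\Gamma\cap[0,L)$, so the last term is positive on $(0,T-L)$.
\end{proof}

\begin{proof}[\bf The proof of Proposition \ref{singular}]
Put $\cB=\kappa^2\cD^*\cD$ and $H=H(1)=I+\cB$. The kernel of $\cB$ is nonnegative, so $\|\cB\|_\sW=\|\cB\|=\kappa^2\|\cD\|^2$.

Suppose first that $\|\cB\|<1$. The equation $\cY=-(\cB(I+\cY))_+$ is a contraction in $\sW^d\cap\sW_+$, and its solution satisfies \eqref{WH}. Since $j_1(t,\xi;u)=\xi^2+\IP{Hu}u$, we have $\Phi(1)=1$. Lemma \ref{noisefree} and Theorem \ref{main}(i), with $\rho=0$, give closed-loop solvability.

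Conversely, suppose that the problem is closed-loop solvable, and let $\bP$ be the regular solution, with matching gain $(\Theta,\cK)$. Since $V_0(t,\xi,0)=\xi^2$, we have $P=1$. With $N=\cK_2\chi\in\sW_{++}$, the $(2,2)$ block of the first Riccati equation gives $H=(I-N)^*\cR(I-N)$. By (W3), $I-N$ is invertible in $\sW$. Since $H\ge I$, the function $\cR^{-1}$ is bounded. Therefore $H^{-1}\in\sW$.

Let $\theta_1,\theta_1',\theta_2,\theta_2',\dots$ be independent with law $\mu$, and put $\Sigma_k=\sum_{i\le k}(\theta_i-\theta_i')$. Let $F_k$ be the compact set of sums of $k$ elements of $F-F$. Thus $\{0\}=F_0\subset F_1\subset\cdots$, and we set $F_{-1}=\emptyset$. We claim that
\begin{equation}\label{null}
\mathbb P(\Sigma_j\in a+F_k)=0\qquad\text{for all }j>k\text{ and }a\in\R.
\end{equation}
This is clear unless $a$ lies in the group generated by $F$. Every element of that group is a unique finite integer combination of points of $F$. Almost surely, the $2j$ points in $\Sigma_j$ are distinct and do not occur in $a$. Then $\Sigma_j-a$ involves at least $2j$ points, whereas an element of $F_k$ involves at most $2k$. This proves \eqref{null}.

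The kernel of $\cB^j$ at $t$ is dominated by $\kappa^{2j}$ times the law of $t+\Sigma_j$. By \eqref{null}, it is carried by $t+(F_j\setminus F_{j-1})$, and it gives no mass to any translate of $F_{j-1}$. Now use the identity
$$H^{-1}=\sum_{j=0}^k(-\cB)^j+H^{-1}(-\cB)^{k+1}.$$
By the product formula in (W1), the kernel of the last term vanishes on $t+F_k$. So, for a.e.\ $t$, the restriction of the kernel of $H^{-1}$ to $t+(F_k\setminus F_{k-1})$ is the kernel of $(-\cB)^k$. These sets are disjoint, and hence the variation of $H^{-1}$ dominates $\sum_{j\le k}\cB^j$ for every $k$. Since $\cB$ is self-adjoint and nonnegative,
$$\sum_{j=0}^k\|\cB\|^j=\Big\|\sum_{j=0}^k\cB^j\Big\|\le\|H^{-1}\|_\sW\qquad\text{for all }k.$$
It follows that $\|\cB\|<1$.
\end{proof}

\end{document}
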